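\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\spec}{\langle\T,\P\rangle}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\dllite}{\textit{DL-Lite}_R}
\newcommand{\elhi}{\mathcal{ELHI}_\bot}

\begin{document}
\title{The Price of a Long Honeymoon:\\
Dynamic CQE with Unbounded Query Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of a Long Honeymoon}
\institute{}
\maketitle

\begin{abstract}
Dynamic Controlled Query Evaluation (CQE) confirms a query whenever the
confidentiality policy and the earlier answers allow it. In OWL~2~QL it is
first-order rewritable for each fixed sequence of queries, but the rewriting
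grows with the sequence. We let the input contain any number of Boolean queries
of bounded size, and classify all specifications made of denials and a TBox in
$\dllite$, in normalized $\elhi$, or in an equality-free fragment of OWL~2~RL
with regular role chains. Let $k$ count the confirmed queries that contain a
variable or a disjunction. Query evaluation is either polynomial, or NP-hard but
fixed-parameter tractable in $k$, or NP-hard and W[1]-hard in $k$; the lower
bounds let data and queries use roles outside the specification. The case that
applies is decidable. For $\dllite$, the W[1]-hard case arises exactly when the
rewritten and minimized policy is not hierarchical. For $\elhi$ TBoxes that are
not normalized we prove a decidable dichotomy: either the classification holds
for all policies, or some policy makes evaluation NP-hard with $k\le 1$.
\end{abstract}

\section{Introduction}

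A system that publishes an ontology containing confidential facts must withhold
some true answers, and it can usually do so in many ways. In Controlled Query
Evaluation (CQE), a policy says what must stay secret, and a \emph{censor} is a
set of facts that can be disclosed together. Building on the ``longest
honeymoon'' of Biskup and Bonatti~\cite{BB04}, Bonatti et al.~\cite{source} let
the users' queries select the censor. Their \emph{dynamic} CQE confirms a query
if some censor supports it along with all the queries confirmed before. They
prove that this is maximally cooperative, and that in OWL~2~QL it is first-order
rewritable for every fixed sequence of queries.

Two questions raised in~\cite{source} bear directly on whether the method can be
used. The first is scalability in the number of queries. The rewriting of a new
query joins all the confirmed ones, so evaluating it directly takes polynomial
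time of ever higher degree. The remedy suggested there is to commit to a single
censor, which gives up the guarantee. The second question is what happens in the
other lightweight profiles of OWL~2.

We address both questions by determining the complexity of each individual
specification when the sequence of queries is part of the input. Queries are
Boolean and of bounded size. We distinguish \emph{lookups}, which are
conjunctions of ground atoms, from \emph{indefinite} queries, which contain a
variable or a disjunction. Confirming a lookup discloses specific facts.
Confirming an indefinite query leaves the system a choice of supporting facts,
which it must keep open. We allow any number of lookups and of negative answers,
and take as a parameter the number $k$ of confirmed indefinite queries.

Our main result (Section~\ref{sec:framework}) is a trichotomy for policies made
of denials and TBoxes in $\dllite$, normalized $\elhi$, or an equality-free
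fragment of OWL~2~RL. It rests on two ways of taking a policy violation apart.
If violations survive being split in two, evaluation is polynomial, and
otherwise it is $\Delta^p_2$-complete. If they survive being unfolded into a
\emph{zigzag}, evaluation takes time $f(k)\cdot N^{O(1)}$ on inputs of size $N$,
and otherwise it is W[1]-hard. Thus, unless $\mathrm{FPT}=\mathrm{W}[1]$, the
zigzag condition tells exactly when the history can be kept out of the exponent.

The main technical step (Section~\ref{sec:upper}) is an algorithm that, under
the zigzag condition, reduces the possible supports of a query to a number
independent of the data and of the lookups. It works even when violations are
derived recursively and involve arbitrarily many facts. Section~\ref{sec:lower}
gives the lower bounds, which use a few roles that do not occur in the
specification. In Section~\ref{sec:decide} we show that both conditions are
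decidable, and give syntactic criteria for $\dllite$. Section~\ref{sec:unbounded}
deals with $\elhi$ TBoxes that are not normalized. We close with related work
and open problems.

\section{Preliminaries}\label{sec:prelim}

We assume infinite supplies of concept names, role names and individuals. A
\emph{role} $r$ is a role name or its inverse, and a \emph{basic concept} $B$ is
a concept name $A$ or an expression $\exists r$. \emph{Concepts} are built from
basic concepts using $C\sqcap D$ and $\exists r.C$. In particular, $\top$ alone
is not a concept. An $\elhi$ \emph{TBox} is a finite set of axioms
$C\sqsubseteq D$, $C\sqsubseteq\bot$, $r\sqsubseteq s$ and $r\sqsubseteq\neg s$.
It is \emph{normalized} if its concept inclusions have the forms
\[
\begin{gathered}
B_1\sqcap\dots\sqcap B_m\sqsubseteq A,\qquad
B_1\sqcap\dots\sqcap B_m\sqsubseteq\bot,\\
\exists r.A'\sqsubseteq A,\qquad B\sqsubseteq\exists r,\qquad
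B\sqsubseteq\exists r.A .
\end{gathered}
\]
Every $\dllite$ TBox~\cite{dllite} can be written in this way with no new names.
Any $\elhi$ TBox has a normalized conservative extension, obtained by defining a
new name $A_C\equiv C$ for each subconcept $C$.

An \emph{RL TBox} is an $\elhi$ TBox whose concept inclusions have a concept name
or $\bot$ on the right, extended with role chains
$r_1\circ\dots\circ r_m\sqsubseteq s$ that obey the regularity condition
of~\cite{sroiq}. Regularity provides, for each role $s$, a computable finite
automaton such that the role inclusions derive $s(a,b)$ iff the data contains a
walk from $a$ to $b$ with an accepted label. We call $\elhi$ and RL TBoxes
\emph{lightweight}. All TBoxes in this paper are lightweight.

An \emph{ABox} $\A$ is a finite set of ground atoms. Given $\T$, we call $\A$
\emph{consistent} if $\T\cup\A$ has a model, and then write $\cl(\A)$ for the set
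of ground atoms that $\T\cup\A$ entails. These atoms mention only individuals of
$\A$. We do not assume unique names. This is immaterial because our languages
have no equality, so that elements of a model can be duplicated. We write BCQ for
Boolean conjunctive query and BUCQ for a union of BCQs. The \emph{size} of a
query is its number of atoms. A \emph{policy} $\P$ is a finite set of denials
$q\to\bot$, where $q$ is a BCQ, and $q(\P)$ is the union of these BCQs.

A \emph{homomorphism} $h:\A\to\A'$ is a map on individuals with
$h(\A)\subseteq\A'$. A model of $\T\cup\A'$ becomes a model of $\T\cup\A$ when
each $a$ is interpreted like $h(a)$. Hence, if $\A'$ is consistent, so is $\A$,
and $h(\cl(\A))\subseteq\cl(\A')$. Also, if $h$ fixes the individuals of $q$,
then $\T\cup\A\models q$ implies $\T\cup\A'\models q$.

\begin{definition}[Witness]
A \emph{witness} of a BUCQ $q$ in a consistent ABox $\A$ is a set
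$X\subseteq\cl(\A)$ with $\T\cup X\models q$. The TBox $\T$ has \emph{bounded
witnesses} if for every $q$ there is a number $b$ such that, whenever $q$ has a
witness in some ABox, it has one there with at most $b$ atoms.
\end{definition}

There are finitely many queries of size at most $w$, up to renaming variables,
individuals, and predicates outside $\T$. So one bound $b$ serves all of them.
Below, MSO stands for monadic second-order logic, and ABoxes are viewed as
relational structures.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item Normalized TBoxes and RL TBoxes have bounded witnesses.
\item For every lightweight $\T$ and BUCQ $q$, inconsistency of $\A$, membership
in $\cl(\A)$, and $\T\cup\A\models q$ are effectively definable both in Datalog
and in MSO. In particular, they are decidable in time polynomial in $\A$.
\item From $\T$ and $q$ one can compute $t$ such that, if $\T\cup\A\models q$,
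then $\T\cup\A'\models q$ for some $\A'$ of treewidth at most $t$, over the
predicates of $\T$ and $q$, that has a homomorphism to $\A$ fixing the
individuals of $q$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the standard canonical model (see, e.g.,~\cite{BO15}). An RL TBox is a
Datalog program. For normalized $\T$, take the program consisting of its role
axioms, its axioms $\exists r.A'\sqsubseteq A$, and all inclusions of a
conjunction of basic concepts in a concept name or $\bot$ that $\T$ entails over
its own predicates. Suppose that the program does not derive $\bot$ from $\A$,
and let $\D$ be its result. In the normalized case, attach to each individual
$a$ the canonical tree model of the basic concepts that hold at $a$ in $\D$. In
the RL case, attach nothing. This gives a model of $\T\cup\A$ that maps into
every model, and $\D=\cl(\A)$.

Given a match of $q$ in this model, collect the atoms of $\D$ that it uses. For
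each $a$ whose tree it uses, and each basic concept over the predicates of $\T$
that holds at $a$ in $\D$, add one atom showing this. The result is a witness
whose size is at most a computable number $b$. This proves item~1.

It follows that $\T\cup\A\models q$ iff the program derives $\bot$, or some ABox
of at most $b$ atoms that entails $q$ with $\T$ maps into $\D$, fixing the
individuals of $q$. Only finitely many such ABoxes need be considered, so this is
a Datalog definition. It is expressible in MSO, since the role atoms of $\D$ are
given by regular walks, and its concept atoms by a least fixed point of rules
with unary heads. For the remaining $\elhi$ TBoxes, use the normalized extension.
This proves item~2. For item~3, unfold a Datalog derivation, using new
individuals for the body variables that do not occur in the head. The derivation
tree is a tree decomposition of the resulting ABox. \qed
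\end{proof}

We also use the following facts about MSO~\cite{CE12}.
\begin{description}
\item[(M1)] Over a finite signature with constants, the number of MSO theories of
a given quantifier rank has a computable bound. If two structures are glued along
their constants, their theories of that rank determine the theory of the result.
\item[(M2)] If a structure is defined by MSO formulas on a fixed number of copies
of another, then each MSO property of the former translates effectively into an
MSO property of the latter.
\item[(M3)] It is decidable whether an MSO sentence has a finite model of
treewidth at most $t$, and whether it has arbitrarily large ones. In the latter
case, one with at least $m$ elements can be built in time polynomial in $m$.
Indeed, the tree decompositions of these models are encoded by an effectively
regular tree language, and one can pump a context that introduces an element.
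\end{description}

\section{Framework}\label{sec:framework}

Fix a \emph{specification} $\spec$, and let $K$ be the set of individuals
occurring in $\P$. From now on, homomorphisms fix $K$. An ABox $\B$ is
\emph{safe} if $\T\cup\P\cup\B$ has a model, that is, if
$\T\cup\B\not\models q(\P)$. Atoms whose predicates do not occur in $\spec$ have
no effect on safety. We will repeatedly use the fact that \emph{an ABox with a
homomorphism to a safe ABox is safe}.

\begin{definition}[Dynamic CQE]
Let $\A$ be a consistent ABox. A \emph{censor} is a safe subset of $\cl(\A)$. A
set of BUCQs is \emph{feasible} if there is a censor $\C$ such that $\T\cup\C$
entails all of them. A \emph{session} is a sequence $q_1,\dots,q_n$ of BUCQs. The
query $q_i$ is \emph{confirmed} if it is feasible together with the confirmed
queries among $q_1,\dots,q_{i-1}$.
\end{definition}

By~\cite[Theorem~3]{source}, the confirmed queries are exactly those entailed by
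the protection state in the sense of that paper. A \emph{lookup} is a BCQ without
variables, and every other BUCQ is \emph{indefinite}.

For a fixed number $w$, the \emph{session problem} takes as input a consistent
ABox and a session whose queries have size at most $w$, and asks which queries
are confirmed. We write $N$ for the size of the input and $k$ for the number of
confirmed indefinite queries. Hidden constants may depend on $\T$, $\P$ and $w$.

We now introduce the two conditions that govern this problem. Let $[\B]$ consist
of $K$ and the individuals of $\B$. For a finite set $U\supseteq K$ of
individuals, let
\[
\D\oplus_U\B
\]
be the union of $\D$ with a copy of $\B$ in which the individuals outside $U$ are
replaced by distinct fresh ones. Fresh individuals are always different from all
others under consideration. Thus the order in which several ABoxes are glued to
$\D$ does not matter. If $\B\subseteq\D$, then $\D\oplus_U\B$ has a homomorphism
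to $\D$.

\begin{definition}[Flat and rectangular specifications]
The \emph{zigzag} of three ABoxes $L,M,R$ is
\[
Z(L,M,R)\;=\;M\;\oplus_{[R]}\;(L\cup M)\;\oplus_{[L]}\;(M\cup R).
\]
The specification $\spec$ is
\begin{itemize}
\item \emph{flat} if $L\cup R$ is safe whenever it is consistent and
$L\oplus_K R$ is safe;
\item \emph{rectangular} if $L\cup M\cup R$ is safe whenever it is consistent and
$Z(L,M,R)$ is safe.
\end{itemize}
\end{definition}

We will also write the zigzag as
\[
Z(L,M,R)=\sigma(L\cup M)\;\cup\;M\;\cup\;\tau(M\cup R),
\]
where $\sigma$ fixes $[R]$, $\tau$ fixes $[L]$, and both send the other
individuals to fresh ones. In $L\cup M\cup R$, the part $M$ leads from $L$ to
$R$. In the zigzag, one crosses it forwards, backwards, and forwards again.
Undoing $\sigma$ and $\tau$ maps the zigzag onto $L\cup M\cup R$.

\begin{example}\label{ex:link}
Suppose that a diagnosis carries over between linked medical records, and must
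not reach a record whose owner is identified:
\[
\begin{aligned}
\T&=\{\exists\mathsf{linked}.\mathsf{Epileptic}\sqsubseteq\mathsf{Epileptic},\
\mathsf{linked}\sqsubseteq\mathsf{linked}^-\},\\
\P&=\{\exists x\,(\mathsf{Epileptic}(x)\wedge\mathsf{Identified}(x))\to\bot\}.
\end{aligned}
\]
The ABoxes $\{\mathsf{Epileptic}(a)\}$ and $\{\mathsf{Identified}(a)\}$ show that
$\spec$ is not flat. An ABox is safe iff some map $\chi$ to $\{0,1\}$ is $1$ on
$\mathsf{Epileptic}$, is $0$ on $\mathsf{Identified}$, and agrees on linked
individuals. If $\chi$ works for a zigzag, then
$\chi(\sigma a)+\chi(a)+\chi(\tau a)\bmod 2$ works for $L\cup M\cup R$. It equals
$\chi\circ\sigma$ on $[L]$, equals $\chi\circ\tau$ on $[R]$, and on $M$ it is a
sum of three solutions of the same linear equations. So $\spec$ is rectangular.

Now remove the symmetry axiom. Let $L=\{\mathsf{Identified}(a)\}$,
$M=\{\mathsf{linked}(a,b)\}$ and $R=\{\mathsf{Epileptic}(b)\}$. Their union is
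unsafe. In their zigzag the diagnosis passes from $\tau b$ to $a$, but does not
reach $\sigma a$. The specification is no longer rectangular. \qed
\end{example}

The next three sections prove the following theorem.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\T$ be a lightweight TBox with bounded witnesses, for instance a $\dllite$,
normalized $\elhi$, or RL TBox, and let $\P$ be a policy.
\begin{enumerate}
\item If $\spec$ is flat, then it is rectangular, and for every $w$ the session
problem is solvable in polynomial time.
\item If it is not flat, then for some $w$ it is NP-complete to decide whether
all queries are confirmed, and $\Delta^p_2$-complete to decide whether the last
one is.
\item If it is rectangular, then for every $w$ the session problem is solvable in
time $f(k)\cdot N^{O(1)}$, with $f$ computable.
\item If it is not rectangular, then for some $w$ it is W[1]-hard to decide
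whether all queries are confirmed, even with the total number of indefinite
queries as the parameter.
\end{enumerate}
The lower bounds hold for BCQs, and use roles outside $\spec$. Flatness and
rectangularity are decidable.
\end{theorem}

\section{Tractability of Query Entailment}\label{sec:upper}

In this section $\T$ has bounded witnesses, and $b$ is a bound that serves all
queries of size at most $w$. A session is answered by one feasibility test per
query. Each test involves any number of lookups and at most $k+1$ indefinite
queries. A lookup with an atom outside $\cl(\A)$ is rejected at once.

\begin{lemma}\label{lem:feasible}
Let $G\subseteq\cl(\A)$ be the set of atoms of some lookups, and let
$q_1,\dots,q_\ell$ have size at most $w$. Let $\W_i$ be the family of witnesses
of $q_i$ in $\A$ with at most $b$ atoms. The lookups and $q_1,\dots,q_\ell$ are
feasible together iff $G\cup X_1\cup\dots\cup X_\ell$ is safe for some choice of
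$X_i\in\W_i$.
\end{lemma}
\begin{proof}
Such a union is a censor that entails all the queries. Conversely, let $\C$ be a
censor that entails them. Then $\cl(\C)$ is a safe subset of $\cl(\A)$. It
contains $G$ and, for each $i$, a witness of $q_i$ with at most $b$ atoms. \qed
\end{proof}

The families $\W_i$ are computable in polynomial time. So feasibility is in NP,
which gives the upper bounds in Theorem~\ref{thm:main}(2). Trying all choices
gives the following bound for every policy.

\begin{corollary}\label{cor:xp}
If $\T$ has bounded witnesses, the session problem is solvable in time
$N^{O(k+1)}$.
\end{corollary}

We first deal with flat specifications. Two atoms have the same \emph{shape} if a
permutation of the individuals that fixes $K$ turns one into the other.

\begin{theorem}\label{thm:flat}
If $\spec$ is flat, then it is rectangular, and its session problem is solvable
in polynomial time.
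\end{theorem}
\begin{proof}
Let $\B=\{\alpha_1,\dots,\alpha_m\}$ be consistent, and put
\[
\B_j=\{\alpha_1,\dots,\alpha_j\}\oplus_K\{\alpha_{j+1}\}\oplus_K\dots
\oplus_K\{\alpha_m\}.
\]
Each $\B_j$ maps to $\B$, so it is consistent. Splitting $\alpha_j$ off $\B_j$
gives a copy of $\B_{j-1}$. By flatness, if $\B_{j-1}$ is safe, so is $\B_j$.
Hence $\B$ is safe iff $\B_0$ is safe. Up to homomorphic equivalence, $\B_0$
depends only on the set of shapes in $\B$. Therefore this set determines whether
a consistent ABox is safe. A zigzag has the same shapes as $L\cup M\cup R$, so
rectangularity follows.

There are finitely many shapes over the predicates of $\spec$. For each set of
them, take the atoms of $\cl(\A)$ with these shapes, together with all its atoms
over other predicates. Every censor is contained in a safe ABox of this form. So
feasibility can be tested on a constant number of candidates. \qed
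\end{proof}

We turn to rectangular specifications. For a finite $U\supseteq K$, write
$\B\equiv_U\B'$ if, for every ABox $\D$, the ABox $\D\oplus_U\B$ is safe iff
$\D\oplus_U\B'$ is safe. Safety is MSO-definable by Proposition~\ref{prop:basic}.
So by (M1), the relation $\equiv_U$ has at most $\iota(|U|)$ classes, where
$\iota$ is computable and nondecreasing.

Let $\mathit{Rep}(U)$ contain one ABox from each class. We need these sets only
for $|U|\le|K|+2b$, and sets for interfaces of equal size are obtained from one
another by renaming. They can therefore be stored in a finite table that does not
depend on the input.

\begin{lemma}[Pruning]\label{lem:prune}
Let $\spec$ be rectangular. There is a computable function $g$ with the following
property. Given a consistent $\A$, a set $G\subseteq\cl(\A)$, a family $\W$ of
subsets of $\cl(\A)$ with at most $b$ atoms each, and a number $d$, one can
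compute in time $g(d)\cdot|\A|^{O(1)}$ a family $\W'\subseteq\W$ of at most
$g(d)$ sets such that, for every $Y\subseteq\cl(\A)$ with $|Y|\le d$,
\[
\exists X\in\W\;(G\cup X\cup Y\text{ is safe})
\quad\Longrightarrow\quad
\exists X\in\W'\;(G\cup X\cup Y\text{ is safe}).
\]
\end{lemma}
\begin{proof}
Let $m=\iota(|K|+2d)+1$. Start with $\W'=\emptyset$ and call
$\mathit{Prune}(G,1)$, where $\mathit{Prune}(H,j)$ does the following.
\begin{enumerate}
\item Find one $X\in\W$ such that $H\cup X$ is safe. If there is none, return.
\item Add $X$ to $\W'$.
\item If $j<m$, call $\mathit{Prune}(H\oplus_{[X]}\B,\,j+1)$ for every
$\B\in\mathit{Rep}([X])$.
\end{enumerate}
The recursion tree has depth $m$ and constant branching. Each call makes at most
$|\W|$ safety tests on ABoxes with $|G|+O(m)$ atoms. This gives the bounds on
time and size.

For correctness, fix $Y$, and suppose that $S=G\cup X^*\cup Y$ is safe, where
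$X^*\in\W$. We follow one branch of the tree. Put $H_1=G$. If the call on $H_j$
selects $X_j$, take the representative $\B_j\equiv_{[X_j]}S$, and put
$H_{j+1}=H_j\oplus_{[X_j]}\B_j$.

We claim that $H_j\cup S$ is safe for all $j$. For $j=1$ this ABox is $S$. If it
is safe for $j$, then so is $(H_j\cup S)\oplus_{[X_j]}S$, which maps to it.
Replacing the glued copy of $S$ by $\B_j$ shows that $H_{j+1}\cup S$ is safe. By
the claim, $X^*$ is always available in step~1. So the branch reaches depth $m$,
and yields safe ABoxes
\[
\D_j=H_j\cup X_j\qquad(1\le j\le m).
\]

Since $|[Y]|\le|K|+2d$, there are $i<j$ with $\D_i\equiv_{[Y]}\D_j$. The ABox
$\D_j\oplus_{[Y]}\D_j$ maps to $\D_j$, so it is safe. Hence
$\D_j\oplus_{[Y]}\D_i$ is safe too. Now $\D_j$ contains $G\oplus_{[X_i]}\B_i$,
because $j>i$, and $\D_i$ contains $X_i\cup G$. Passing to a subset, we find that
\[
G\;\oplus_{[Y]}\;(X_i\cup G)\;\oplus_{[X_i]}\;\B_i
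\]
is safe. Replace $\B_i$ by the equivalent $S$, and then $S$ by its subset
$G\cup Y$. We obtain that
\[
G\;\oplus_{[Y]}\;(X_i\cup G)\;\oplus_{[X_i]}\;(G\cup Y)\;=\;Z(X_i,G,Y)
\]
is safe. The ABox $X_i\cup G\cup Y$ is consistent, being a subset of $\cl(\A)$.
By rectangularity it is safe, and $X_i\in\W'$. \qed
\end{proof}

\begin{theorem}\label{thm:fpt}
If $\T$ has bounded witnesses and $\spec$ is rectangular, then the session
problem is solvable in time $f(k)\cdot N^{O(1)}$, with $f$ computable.
\end{theorem}
\begin{proof}
Consider a feasibility test as in Lemma~\ref{lem:feasible}, with $\ell\le k+1$.
Apply Lemma~\ref{lem:prune} to each $\W_i$, with $d=\ell b$. Suppose that
$G\cup X_1\cup\dots\cup X_\ell$ is safe. For $i=1,\dots,\ell$ in turn, let $Y$ be
the union of the other current witnesses, and replace $X_i$ by a member of
$\W_i'$ that keeps the union safe. This shows that it suffices to try the at most
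$g(\ell b)^\ell$ choices from the pruned families. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both reductions need queries that ask for one ABox out of a long list. We first
show that BCQs of constant size can do this.

Let $\Pi$ be a fixed ABox with individuals $a_1,\dots,a_m$, and let
$\mathsf{opt},\mathsf{arg}_1,\dots,\mathsf{arg}_m$ be new role names. Define
\[
\mathit{pick}_\Pi(c)=\exists z,y_1,\dots,y_m\Big(\mathsf{opt}(c,z)\wedge
\bigwedge_{i=1}^m\mathsf{arg}_i(z,y_i)\wedge\bigwedge\Pi[\vec a/\vec y]\Big),
\]
where $\Pi[\vec a/\vec y]$ has $y_i$ in place of $a_i$. A \emph{list} $\Lambda$
is a set of renamed copies $\theta(\Pi)$. To encode it, take a new individual
$c_\Lambda$ and, for each copy, a new individual $e$ with the \emph{auxiliary
atoms} $\mathsf{opt}(c_\Lambda,e)$ and $\mathsf{arg}_i(e,\theta(a_i))$. The
\emph{query of $\Lambda$} is $\mathit{pick}_\Pi(c_\Lambda)$.

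\begin{lemma}\label{lem:lists}
Let $\A_0$ be a consistent ABox without the new roles, which contains a set $G$
and all members of some lists. Let $\A$ extend $\A_0$ with the auxiliary atoms.
Over $\A$, the atoms of $G$ and the queries of the lists are feasible together
iff one can choose a member of each list so that their union with $G$ is safe.
\end{lemma}
\begin{proof}
The new roles do not occur in $\spec$. So $\A$ is consistent, and $\cl(\A)$ has
no atoms over these roles except the auxiliary ones. A safe union, together with
the auxiliary atoms, is a censor that entails all the queries.

Conversely, let $\C$ be such a censor. Take a model of $\T\cup\P\cup\C$ in which
distinct individuals denote distinct elements, and reinterpret the new roles by
exactly the auxiliary atoms. This is still a model of $\T\cup\P\cup\C$. Hence it
satisfies $G$ and the query of each list, and therefore some member of each list.
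The union of these members with $G$ is safe. \qed
\end{proof}

\begin{theorem}\label{thm:np}
If $\spec$ is not flat, then for some $w$ it is NP-hard to decide whether all
queries are confirmed, and $\Delta^p_2$-hard to decide whether the last one is.
\end{theorem}
\begin{proof}
Let $L\cup R$ be consistent and unsafe, with $L\oplus_K R$ safe. Let $\varphi$ be
a CNF formula in which each clause has only positive or only negative literals.
Satisfiability of such formulas is NP-hard: a mixed clause can be split into its
positive part plus $u$ and its negative part plus $\neg u$, for a new variable
$u$.

For each variable $x$, take a copy $L_x\cup R_x$ of $L\cup R$, with different
copies disjoint outside $K$. Their union $\A_0$ maps to $L\cup R$, so it is
consistent. A selection of sets $L_x$ and $R_x$ has a safe union iff no variable
has both of its sets selected, since in that case the union maps to
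$L\oplus_K R$. For a positive clause form the list of the $L_x$, and for a
negative clause the list of the $R_x$, where $x$ ranges over its variables. By
Lemma~\ref{lem:lists}, for any set $I$ of variables, the clause queries and the
lookups $\bigwedge L_x$ with $x\in I$ are feasible iff $\varphi$ has a model that
makes $I$ true. Taking $I=\emptyset$ gives NP-hardness.

It is $\Delta^p_2$-hard to decide whether a formula $\psi(x_1,\dots,x_n)$ is
satisfiable and has $x_n$ true in its lexicographically greatest
model~\cite{Krentel}. Replace $\psi$ by the satisfiable formula
$(x_0\wedge\psi)\vee(\neg x_0\wedge\neg x_n)$, and convert it to the above form
using extra variables. Ask the clause queries, and then
$\bigwedge L_{x_0},\dots,\bigwedge L_{x_n}$. All clause queries are confirmed,
and the answers to the lookups spell out the lexicographically greatest model on
$x_0,\dots,x_n$. \qed
\end{proof}

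The next reduction adapts the coding of bipartite graphs used by Amarilli and
Ceylan for probabilistic query evaluation~\cite[Section~5]{AC}.

\begin{theorem}\label{thm:w1}
If $\spec$ is not rectangular, then for some $w$ it is W[1]-hard, in the number
of indefinite queries, to decide whether all queries are confirmed.
\end{theorem}
\begin{proof}
Let $F=L\cup M\cup R$ be consistent and unsafe, with $Z=Z(L,M,R)$ safe. We reduce
from Multicolored Independent Set, which is W[1]-hard~\cite{Cygan}: given a graph
$(V,E)$ and a partition $V_1,\dots,V_k$ of $V$, is there an independent set with
one vertex in each class?

For $v\in V$, obtain $L_v$ and $R_v$ from $L$ and $R$ by renaming to $a_v$ each
individual $a$ that lies in exactly one of $[L]$ and $[R]$. For each ordered pair
$(u,v)$ of adjacent vertices, obtain $M_{uv}$ from $M$ by the renaming
\[
a\mapsto\begin{cases}
a & \text{if } a\in[L]\cap[R],\\
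a_u & \text{if } a\in[L]\setminus[R],\\
a_v & \text{if } a\in[R]\setminus[L],\\
a_{uv} & \text{otherwise.}
\end{cases}
\]
Let $G$ be the union of the $M_{uv}$, and for $I\subseteq V$ let
$G_I=G\cup\bigcup_{v\in I}(L_v\cup R_v)$. Erasing subscripts maps $\A_0=G_V$ to
$F$, so $\A_0$ is consistent.

We claim that $G_I$ is safe iff $I$ is independent. If $u,v\in I$ are adjacent,
then $G_I$ contains $L_u\cup M_{uv}\cup R_v$, which is a copy of $F$. Suppose now
that $I$ is independent. Define $h$ by
\[
\begin{aligned}
h(a_u)&=\sigma(a) &&\text{if } a\in[L]\setminus[R] \text{ and } u\in I,\\
h(a_v)&=\tau(a) &&\text{if } a\in[R]\setminus[L] \text{ and } v\in I,\\
h(a_{uv})&=\sigma(a) &&\text{if } u\in I,\\
h(a_{uv})&=\tau(a) &&\text{if } v\in I,
\end{aligned}
\]
and let $h$ erase the subscript, if any, in all other cases. By independence, the
last two cases do not overlap. Recall that $\sigma$ fixes $[R]$ and $\tau$ fixes
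$[L]$. Thus $h(M_{uv})$ is $\sigma(M)$ if $u\in I$, is $\tau(M)$ if $v\in I$, and
is $M$ otherwise. For $v\in I$ we have $h(L_v)=\sigma(L)$ and $h(R_v)=\tau(R)$.
So $h$ maps $G_I$ to $Z$, which proves the claim.

The session consists of the atoms of $G$, followed by the queries of the $k$
lists $\{L_v\cup R_v\mid v\in V_i\}$. By Lemma~\ref{lem:lists} and the claim, all
queries are confirmed iff the required independent set exists. \qed
\end{proof}

If $(V,E)$ is a complete graph, then $G\cup L_u\cup R_v$ is safe iff $u=v$. So
none of the sets $L_u$ can be discarded. With no complexity assumption, this
shows that the conclusion of Lemma~\ref{lem:prune} holds for all $b$ only if the
specification is rectangular.

\section{Recognizing the Tractable Specifications}\label{sec:decide}

The following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:decide}
Given a lightweight TBox $\T$ and a policy $\P$, it is decidable whether $\spec$
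is flat and whether it is rectangular.
\end{theorem}
\begin{proof}
Let $L,M,R$ be a counterexample to rectangularity, with union $F$.
Proposition~\ref{prop:basic}(3), applied to $q(\P)$, gives an unsafe $F'$ of
treewidth at most $t$ and a homomorphism $h:F'\to F$. Hence $F'$ is consistent.
Let $L',M',R'$ be the sets of atoms of $F'$ that $h$ sends into $L,M,R$,
respectively, and let $\sigma',\tau'$ be the renamings in their zigzag. We have
$h([L'])\subseteq[L]$ and $h([R'])\subseteq[R]$. Therefore the assignments
\[
a\mapsto h(a),\qquad \sigma'(a)\mapsto\sigma(h(a)),\qquad
\tau'(a)\mapsto\tau(h(a))
\]
agree wherever they overlap, and they map $Z(L',M',R')$ to $Z(L,M,R)$. So
$L',M',R'$ is again a counterexample.

Represent such a triple as one structure, with three versions of each predicate
of $\spec$. Its union is first-order definable in this structure, and its zigzag
is first-order definable on three copies of it. By
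Proposition~\ref{prop:basic}(2) and (M2), being a counterexample is effectively
expressible in MSO. By (M3), we can decide whether there is one of treewidth at
most $t$. The same argument, with two sets and $L\oplus_K R$ in place of the
zigzag, decides flatness. \qed
\end{proof}

For $\dllite$, the answer can be read off the rewritten policy. The algorithm
$\mathit{PerfectRef}$~\cite{dllite} turns $q(\P)$ and $\T$ into a BUCQ that is
true in a consistent ABox iff that ABox is unsafe. View its disjuncts as ABoxes,
with variables as individuals outside $K$. Discard the inconsistent ones. Replace
each of the others by its core, that is, by a smallest subset to which it has a
homomorphism. Finally, as long as one member maps to another, discard the latter.
We call the result the \emph{reduced policy}. A consistent ABox is unsafe iff
some member of the reduced policy maps to it.

A BCQ is \emph{hierarchical}~\cite{DS07} if, for any two variables, the sets of
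atoms containing them are disjoint or comparable by inclusion.

\begin{theorem}\label{thm:ql}
A $\dllite$ specification is flat iff no member of its reduced policy has a
variable that occurs in two atoms. It is rectangular iff every member of its
reduced policy is hierarchical.
\end{theorem}
\begin{proof}
($\Leftarrow$) If no variable occurs in two atoms, a match in $L\cup R$ transfers
to $L\oplus_K R$ one atom at a time. So the specification is flat.

Next, let $h$ map a hierarchical BCQ to $F=L\cup M\cup R$. We map it to
$Z=Z(L,M,R)$. Observe that every atom of $F$ with all its individuals in
$[L]\cap[R]$ belongs to $Z$. This handles the ground atoms of the query. The
other atoms split into groups connected through variables, and we treat each
group separately. Since the query is hierarchical, some variable $x$ occurs in
all atoms of the group.

If $h(x)\notin[R]$, the image of the group lies in $L\cup M$, and we use
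$\sigma\circ h$. If $h(x)\notin[L]$, we use $\tau\circ h$. Otherwise, send $x$ to
$h(x)$, which both $\sigma$ and $\tau$ fix. The observation handles the atoms
whose only variable is $x$. The atoms containing another variable $y$ have just
$x$ and $y$ as arguments. Send $y$ to $\sigma(h(y))$ if $h(y)\notin[R]$, to
$\tau(h(y))$ if $h(y)\in[R]\setminus[L]$, and to $h(y)$ otherwise. In each case
these atoms are mapped into $Z$.

($\Rightarrow$) Let $F$ be a member of the reduced policy, and let $\pi:\B\to F$
be a homomorphism with $\B$ unsafe. As $\B$ is consistent, some member maps to
$\B$, and hence to $F$. This member must be $F$ itself. Since $F$ is a core, the
composite map is an automorphism. Composing with its inverse, we get a
homomorphism $\eta:F\to\B$ such that $\pi\circ\eta$ is the identity.

Suppose that a variable $x$ occurs in distinct atoms $\alpha,\beta$ of $F$. Take
$\B=\{\alpha\}\oplus_K(F\setminus\{\alpha\})$ with its natural map to $F$. The
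only preimages of $\alpha$ and $\beta$ contain different copies of $x$. So $\eta$
cannot exist. Thus $\B$ is safe, and the specification is not flat.

Suppose that $F$ is not hierarchical. Then it has variables $x,y$, an atom
$\alpha$ containing $x$ but not $y$, an atom $\beta$ containing both, and an atom
$\gamma$ containing $y$ but not $x$. Take
$\B=Z(\{\alpha\},F\setminus\{\alpha,\gamma\},\{\gamma\})$. The only preimages of
$\alpha$ and $\gamma$ are $\sigma(\alpha)$ and $\tau(\gamma)$. So $\eta$ would
send $x$ and $y$ to the fresh individuals $\sigma(x)$ and $\tau(y)$. No atom of
$\B$ contains both of these, so $\beta$ has no image. Thus $\B$ is safe, and the
specification is not rectangular. \qed
\end{proof}

\begin{example}
For the running example of~\cite{source}, the reduced policy consists of the
conjunctions of $\mathsf{buy}(x,y)$ with each of $\mathsf{Antiseizure}(y)$,
$\mathsf{Abc}(y)$ and $\mathsf{contain}(y,\mathsf{phenytoin})$. All three are
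hierarchical. The session problem is therefore NP-hard but fixed-parameter
tractable. If the policy protects only minors, each denial acquires the atom
$\mathsf{Minor}(x)$, and the problem becomes W[1]-hard. \qed
\end{example}

\section{Ontologies without Bounded Witnesses}\label{sec:unbounded}

Normalizing an $\elhi$ TBox makes Theorem~\ref{thm:main} applicable, but it also
changes the censors, which may then contain atoms over the new names. If the TBox
must be used as it stands, bounded witnesses are exactly what is needed to handle
every policy, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:gap}
It is decidable whether an $\elhi$ TBox $\T$ has bounded witnesses. If it does
not, there are a policy and a BUCQ $q$ such that it is NP-complete to decide,
given an ABox and a sequence of atomic lookups, whether $q$ is confirmed when
asked after them.
\end{theorem}
\begin{proof}
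Fix a BUCQ $q$. Let $\Sigma$ be the set of predicates of $\T$ and $q$, and let $t$
be as in Proposition~\ref{prop:basic}(3). Call an individual \emph{free} if it
does not occur in $q$. A consistent ABox $M$ over $\Sigma$ is \emph{critical} if
$M=\cl(M)$, $\T\cup M\models q$, and deleting any free individual with all its
atoms destroys this entailment.

\smallskip\noindent
\emph{Claim.} The query $q$ has a witness bound iff the critical ABoxes of
treewidth at most $t$ have bounded size.

\smallskip
Every witness in a critical $M$ mentions all free individuals of $M$, which gives
one direction. For the other, let $\A$ be consistent with $\T\cup\A\models q$, and
take $\A'\to\A$ from Proposition~\ref{prop:basic}(3). There are no role chains, so
$\cl(\A')$ connects only individuals already adjacent in $\A'$, and has treewidth
at most $t$. Delete free individuals from $\cl(\A')$ as long as $q$ remains
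entailed. Deletion preserves closure under $\cl$, so the result is critical. Its
image in $\cl(\A)$ is a witness of bounded size. This proves the claim.

Criticality is effectively MSO-definable by Proposition~\ref{prop:basic}(2). So by
(M3) we can decide whether a given query has a witness bound. It suffices to test
the BCQs expressing $C(a)$, where $C$ is a subconcept of $\T$. Indeed, if these
have bounds, take a small witness of any query under the normalized extension of
$\T$, and replace each atom $A_C(a)$ by a small witness of $C(a)$ under $\T$. The
extension is conservative, so the result is a witness under $\T$. This proves
decidability.

Now let $q$ have no witness bound. Take a new role $\mathsf{clash}$, and let $\P$
contain the denials
\[
\exists x,y\,(\mathsf{clash}(x,y)\wedge B(x)\wedge B'(y))\to\bot
\]
for all basic concepts $B,B'$ over $\Sigma$, written as conjunctive queries.
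Lookups are answered in polynomial time by testing safety. A censor can then be
guessed and checked, so the problem is in NP.

For hardness, we reduce from 3-colorability of a graph $(V,E)$. By the claim and
(M3), we can build in polynomial time a critical $M$ with at least $|V|$ free
individuals. Identify $V$ with some of them. Replace each $v\in V$ by three copies
$v_1,v_2,v_3$, and let $M^*$ contain all atoms that become atoms of $M$ when the
subscripts are erased. Put
\[
G=\{\mathsf{clash}(u_c,v_c)\mid uv\in E,\ 1\le c\le 3\},\qquad \A=M^*\cup G.
\]
The ABox $\A$ is consistent, since $M^*$ maps to $M$. The lookups are the atoms
of $G$. All are confirmed, because interpreting $\Sigma$ as empty shows that $G$
is safe.

Suppose that $\chi$ is a proper coloring. Let $M'\subseteq M^*$ be the copy of $M$
that uses $v_{\chi(v)}$ for each $v$. Take a model of $\T\cup M'$, add the unused
copies as new elements that belong to no predicate of $\Sigma$, and interpret
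$\mathsf{clash}$ by $G$. Every pair in $\mathsf{clash}$ contains a new element, so
this is a model of $\T\cup\P$. Hence $M'\cup G$ is a censor, and $q$ is confirmed.

Conversely, suppose that a censor $\C$ entails $G$ and $q$ with $\T$. Its atoms
over $\Sigma$ already entail $q$ with $\T$, and erasing subscripts maps them into
$\cl(M)=M$. Their image is a witness in $M$, so it mentions every $v\in V$. Give
$v$ a color $c$ such that $v_c$ occurs in an atom of $\C$ over $\Sigma$. As $\C$
is safe and entails $G$, adjacent vertices get different colors. \qed
\end{proof}

\begin{example}
Rectangularity does not make up for unbounded witnesses. Let $\T$ consist of
$\exists r_i.\exists s_i\sqsubseteq\exists s_i$ for $i=1,2$, and let $\P$ deny
$r_1(x,y)\wedge r_2(x,z)$. An ABox is unsafe iff it contains a match of this
hierarchical query. So the specification is rectangular, by the proof of
Theorem~\ref{thm:ql}. Take a digraph with distinct vertices $a_1,a_2,b_1,b_2$,
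where $b_1,b_2$ are sinks. Assert every edge in both $r_1$ and $r_2$, and add
$s_1(b_1,c)$ and $s_2(b_2,c)$ for a new $c$. The single query
$\exists y,z\,(s_1(a_1,y)\wedge s_2(a_2,z))$ is confirmed iff there are
vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$. This is
NP-hard~\cite{FHW}. \qed
\end{example}

\section{Related Work}

The semantics studied here is that of~\cite{source}, whose AC$^0$ bound concerns
$\dllite$ and a fixed sequence of queries. The subsequent journal
article~\cite{AIJ} extends maximally cooperative CQE over $\dllite$ to open
queries. It shows that answering them is intractable in general, and identifies
semantics under which full conjunctive queries are tractable. So intractability
was already known to arise in this setting. Theorem~\ref{thm:main} says for which
specifications it arises in long Boolean sessions, and when it can be confined to
the number of indefinite queries.

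Feasibility is a form of brave entailment over repairs~\cite{BR13}, except that
censors are subsets of $\cl(\A)$ and not of $\A$. This is why recursive RL TBoxes
have bounded witnesses. Classifying individual ontologies instead of whole
languages follows Lutz and Wolter~\cite{LW12}.

The zigzag is a variant, with an arbitrary ABox in place of an edge, of the edge
iteration of Amarilli and Ceylan~\cite{AC}. In their probabilistic setting, all
unbounded homomorphism-closed queries over binary signatures are hard, whether or
not their edges can be iterated. Here, invariance under zigzags yields an
algorithm, also for unbounded patterns such as that of Example~\ref{ex:link}.
Hierarchical queries come from the probabilistic setting as well~\cite{DS07}.

We borrow the term ``rectangular'' from constraint satisfaction, where it
describes relations preserved by a Mal'tsev operation~\cite{BD06,DR13}. The sum
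in Example~\ref{ex:link} is such an operation. Our proofs do not assume that
safety is a finite-domain constraint problem, and work with the equivalences
$\equiv_U$ instead. Jonsson, Lagerkvist and Osipov~\cite{JLO} add $k$ ``alien''
constraints to a tractable instance. Their algorithm branches over a constant
number of alternatives per constraint, whereas the number of witnesses of a query
grows with the data. Selecting a small representative subfamily through a bounded
search tree is an idea of Monien~\cite{Monien}, who used it for disjointness of
sets.

\section{Conclusions}

For lightweight TBoxes with bounded witnesses, two decidable properties of the
specification determine the cost of dynamic CQE over long sessions of bounded-size
Boolean queries. Flatness separates polynomial time from NP-hardness, and
rectangularity separates fixed-parameter tractability from W[1]-hardness. For
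fixed sessions, which is the setting of~\cite{source}, data complexity is
polynomial for RL and normalized $\elhi$ TBoxes (Corollary~\ref{cor:xp}), and can
be NP-hard for an $\mathcal{EL}$ TBox that is not normalized.

Several questions remain. The function $f$ obtained from counting MSO theories is
very large, and a practical algorithm would need a direct description of the
classes of $\equiv_U$. Without bounded witnesses, we have classified TBoxes but
not individual specifications. Finally, our languages exclude functional roles,
nominals, and the combination of role chains with existential right-hand sides.
Covering the OWL~2 profiles in full would require treating these features too.

\end{document}
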